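# Consistency of regularization networks for system identification: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization networks estimate a function by penalized least squares in a reproducing kernel Hilbert space (RKHS). When they are used to identify a dynamic system, the data are dependent and typically unbounded. Pillonetto (2016) proved that they still converge to the optimal predictor if a certain sequence of covariances is summable. His proof follows the standard route of learning theory: it introduces an infinite-sample version of the estimator and bounds a sample error and an approximation error by operator methods. We prove the full theorem without these ingredients. Comparing the objective at the estimate and at the true system bounds the error in terms of one explicit sample average, and it only remains to compute the mean and variance of that average. The argument also covers constrained estimators and, for white noise independent of the input, arbitrary stationary ergodic input locations.

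## 1 Introduction

Many estimation problems ask for a function that predicts an output $y$ from an input location $x$, given examples $(x_i,y_i)_{i=1}^N$. A standard solution is the regularization network (RN)

$$
\hat g_N=\arg\min_{g\in\mathcal H}J(g),\qquad 
J(g)=\frac1N\sum_{i=1}^N\big(y_i-g(x_i)\big)^2+\gamma\|g\|_{\mathcal H}^2, \tag{1}
$$

where $\mathcal H$ is an RKHS and $\gamma>0$. In system identification, $x_i$ is a stretch of the past of the system input, possibly of infinite length, and each $g\in\mathcal H$ is a dynamic system. The examples are then neither independent nor bounded. For this setting, Pillonetto [1, Proposition 14] proved that (1) is consistent under a covariance summability condition; see also [2].

The proof in [1] adapts the method of Smale and Zhou [3, 4]. It is built around the minimizer $\hat f$ of the expected objective and uses three lemmas. The first gives the optimality equation of $\hat f$ and a resolvent bound. The second uses the representer theorem and the sampling operator to control $\hat g_N-\hat f$. The third controls the bias of $\hat f$ through fractional powers of an integral operator.

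The same decomposition underlies the other approaches we know for this kind of result. It appears in the second-moment analysis of [5] for independent data. The stability method of [6] avoids inverting operators, but keeps $\hat f$, its optimality condition and a separate approximation step; see also [7]. The recent study [8] of Markov trajectories combines the operator method with concentration inequalities.

Here we remove the intermediate function altogether. The idea is borrowed from variational regularization of inverse problems, where one compares objective values and absorbs a cross term by means of a source condition [9] or an approximate one [10]. The closest form we know is that of Burger, Helin and Kekkonen [11, Sections 2.1–2.3], who treat a fixed forward operator. Our observation is that the device also suits a random, dependent design. Sampling one fixed source element at the input locations, and adding it to the noise, produces exactly the variables that the hypothesis of [1] controls. The formula for the variance of their average also occurs in [1], and is rederived below in one line. This gives:

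- a two-step proof of the whole theorem of [1], with no representer theorem, optimality equation, operator inverse or approximation lemma;
- the same conclusion for constrained and inexact minimizers of (1), for which the closed-form solution is unavailable;
- a variant in which the summability condition is imposed only on the noise term, and the input locations are merely ergodic.

Section 2 recalls the two facts on RKHSs that are needed. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Background on RKHSs

Let $\mathcal H$ be an RKHS of real functions on $\mathcal X$, with kernel $\mathcal K$ and kernel sections $\mathcal K_x=\mathcal K(\cdot,x)$. The first fact is the reproducing property

$$
\langle \mathcal K_x,g\rangle_{\mathcal H}=g(x),\qquad x\in\mathcal X,\ g\in\mathcal H .
$$

Let $\mu_x$ be the law of the input locations, and put $\|g\|_x^2=\int g^2\,d\mu_x$. As in [1], the kernel is assumed to have the expansion

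$$
\mathcal K(x,a)=\sum_{\ell\ge1}\zeta_\ell\,\rho_\ell(x)\rho_\ell(a),\qquad \zeta_\ell>0, \tag{2}
$$

where $\zeta_\ell$ and $\rho_\ell$ are its eigenvalues and orthonormal eigenfunctions under $\mu_x$. The second fact is the classical spectral description of $\mathcal H$ in this setting [12, 13]: the functions

$$
\phi_\ell=\sqrt{\zeta_\ell}\,\rho_\ell
$$

form an orthonormal basis of $\mathcal H$. In particular,

$$
\|g\|_x^2\le\bar\zeta\,\|g\|_{\mathcal H}^2,\qquad \bar\zeta=\sup_\ell\zeta_\ell . \tag{3}
$$

The eigenvalues are summable in [1], so $\bar\zeta<\infty$. (Remark 4 shows that $\bar\zeta<\infty$ also follows from the hypothesis of the theorem.)

## 3 Consistency of regularization networks with dependent data

### 3.1 The data and the regression function

The process $\{x_i,y_i\}$ is stationary, and $\mathcal E$ denotes expectation. The optimal predictor is the regression function $f_\rho(x)=\mathcal E[y_i\mid x_i=x]$, so that

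$$
y_i=f_\rho(x_i)+e_i,\qquad \mathcal E[e_i\mid x_i]=0. \tag{4}
$$

No independence is assumed, either among the errors or between errors and input locations. For $f\in\mathcal H$, define

$$
v_{\ell i}(f)=\big(f(x_i)+e_i\big)\rho_\ell(x_i),\qquad
c_k(f)=\sum_{\ell\ge1}\zeta_\ell\,\mathrm{Cov}\big(v_{\ell i}(f),v_{\ell,i+k}(f)\big).
$$

The hypothesis of [1] is that these quantities exist and that, for each $r>0$, some finite $C_r$ satisfies

$$
\sum_{k\ge0}|c_k(f)|\le C_r\qquad\text{whenever }\|f\|_{\mathcal H}\le r. \tag{5}
$$

### 3.2 The consistency theorem

We let $\gamma=\gamma_N>0$ be any deterministic sequence such that

$$
\gamma\to0,\qquad N\gamma^2\to\infty . \tag{6}
$$

This includes the rule $\gamma\propto N^{-\alpha}$, $0<\alpha<\frac12$, of [1].

**Proposition 1 (RN consistency).** *Let the kernel be as in (2), let $f_\rho\in\mathcal H$, and assume (5) for $r=1$. If $\gamma$ satisfies (6), then*

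$$
\mathcal E\,\|\hat g_N-f_\rho\|_{\mathcal H}^2\longrightarrow0 .
$$

*In particular, $\|\hat g_N-f_\rho\|_x\to0$ in probability.*

The last assertion is the conclusion of [1, Proposition 14]. Convergence in the stronger norm is not stated there, although it could be obtained from that proof with a further approximation argument. Here it comes out directly.

The proof takes a fixed $w\in\mathcal H$ and forms the sample average

$$
q=\frac1{N\gamma}\sum_{i=1}^N\big(e_i+\gamma w(x_i)\big)\mathcal K_{x_i}. \tag{7}
$$

For every data set, $\hat g_N$ is at most twice as far from $f_\rho$ as $q$ is, up to a term of order $\sqrt\gamma$. We choose $w$ so that the mean of $q$ is a partial sum of the expansion of $f_\rho$. Condition (5) then bounds the variance of $q$.

**Remark 2 (Constrained and inexact estimates).** The proof uses only the inequality $J(\hat g_N)\le J(f_\rho)$. It therefore applies to any measurable minimizer of $J$ over a subset of $\mathcal H$ that contains $f_\rho$, convex or not. For instance, one may impose a valid bound on the gain or on the order of the system. One may also allow $J(\hat g_N)\le J(f_\rho)+\gamma\epsilon_N$ with deterministic $\epsilon_N\to0$, which just adds $2\epsilon_N$ to the right side of (8) below.

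### 3.3 The ergodic scenario

In [1], the factor $1/\gamma$ multiplies the sampling fluctuations of $f_\rho-\hat f$, a function that changes with $N$. This is why that proof needs a quantitative bound, uniform over a ball of $\mathcal H$. In (7), the factor $1/\gamma$ acts on the noise alone, and the remaining term is the time average of a fixed function. A law of large numbers with no rate is therefore enough for that term.

**Proposition 3 (RN consistency with ergodic input locations).** *Let the kernel be as in (2), with $\sum_\ell\zeta_\ell<\infty$, and let $f_\rho\in\mathcal H$. Assume that*

- *the stationary process $\{x_i\}$ is ergodic;*
- $C_0:=\sum_{k\ge0}|c_k(0)|<\infty$.

*If $\gamma$ satisfies (6), then $\mathcal E\|\hat g_N-f_\rho\|_{\mathcal H}\to0$.*

Suppose the errors are white, of variance $\sigma^2$, and independent of the input locations. Then $c_0(0)=\sigma^2\sum_\ell\zeta_\ell$ and $c_k(0)=0$ for $k\ge1$, so the second assumption holds automatically. With such noise, [1, Proposition 15] verifies (5) for continuous-time linear systems by assuming a Gaussian input whose covariance decays like $\tau^{-1-\delta}$. For ergodic input locations, Proposition 3 needs no linearity, Gaussianity or decay rate.

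## 4 Conclusions

The consistency theorem of [1] follows from one comparison of objective values and one computation of a mean and a variance. The infinite-sample estimator, and the operator calculus used to study it, can be left out. The direct argument also separates the two roles of the covariance condition: a rate is used only for the noise, while the input locations need only satisfy a law of large numbers.

## Appendix

### Proof of Proposition 1

Write $f_\rho=\sum_\ell b_\ell\phi_\ell$, with $\sum_\ell b_\ell^2<\infty$. Fix an integer $m$, and let $q$ be given by (7) with

$$
w=\sum_{\ell\le m}\frac{b_\ell}{\sqrt{\zeta_\ell}}\,\rho_\ell\in\mathcal H .
$$

*Step 1: comparison with the true system.* Put $h=\hat g_N-f_\rho$. Expand the inequality $J(f_\rho+h)\le J(f_\rho)$, then use the pointwise bound $-h^2\le2\gamma wh+\gamma^2w^2$ and the reproducing property:

$$
\begin{aligned}
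\|h\|_{\mathcal H}^2+2\langle f_\rho,h\rangle_{\mathcal H}
&\le\frac1{N\gamma}\sum_{i=1}^N\big(2e_ih(x_i)-h(x_i)^2\big)\\
&\le2\langle q,h\rangle_{\mathcal H}+\frac\gamma N\sum_{i=1}^Nw(x_i)^2 .
\end{aligned}
$$

Since $2\langle q-f_\rho,h\rangle_{\mathcal H}\le2\|q-f_\rho\|_{\mathcal H}^2+\frac12\|h\|_{\mathcal H}^2$, this gives

$$
\|h\|_{\mathcal H}^2\le4\|q-f_\rho\|_{\mathcal H}^2+\frac{2\gamma}N\sum_{i=1}^Nw(x_i)^2 . \tag{8}
$$

*Step 2: mean and variance of $q$.* By the reproducing property, the coordinates of $q$ are

$$
q_\ell=\langle q,\phi_\ell\rangle_{\mathcal H}=\frac{\sqrt{\zeta_\ell}}{N\gamma}\sum_{i=1}^Nv_{\ell i}(\gamma w).
$$

By (4) and the orthonormality of the $\rho_\ell$, the mean $\mathcal Eq_\ell$ is $b_\ell$ for $\ell\le m$ and $0$ for $\ell>m$. For large $N$ we have $\|\gamma w\|_{\mathcal H}\le1$, so (5) yields

$$
\sum_\ell\mathrm{Var}(q_\ell)=\frac1{N^2\gamma^2}\sum_{i,j=1}^Nc_{|i-j|}(\gamma w)\le\frac{2C_1}{N\gamma^2}. \tag{9}
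$$

Take expectations in (8), using $\|q-f_\rho\|_{\mathcal H}^2=\sum_\ell(q_\ell-b_\ell)^2$:

$$
\mathcal E\|h\|_{\mathcal H}^2\le4\sum_{\ell>m}b_\ell^2+\frac{8C_1}{N\gamma^2}+2\gamma\|w\|_x^2 .
$$

Letting $N\to\infty$ and then $m\to\infty$ proves the first assertion. The second follows from (3) and Markov's inequality. $\blacksquare$

### Proof of Proposition 3

Keep $m$, $w$, $q$ and $h$ as above. Write $q=q'+q''$, where

$$
q'=\frac1{N\gamma}\sum_{i=1}^Ne_i\mathcal K_{x_i},\qquad q''=\frac1N\sum_{i=1}^Nw(x_i)\mathcal K_{x_i}.
$$

The coordinates of $q'$ have mean zero, so the computation (9) with $w=0$ gives $\mathcal E\|q'\|_{\mathcal H}^2\le2C_0/(N\gamma^2)\to0$.

For $q''$ we use the ergodic theorem: time averages of an integrable function of a stationary ergodic process converge in $L^1$ to its mean. Thus the $\ell$-th coordinate $N^{-1}\sum_iw(x_i)\phi_\ell(x_i)$ of $q''$ converges in $L^1$, to $b_\ell$ if $\ell\le m$ and to $0$ otherwise. By the triangle and Cauchy–Schwarz inequalities, the part of $q''$ beyond its first $n$ coordinates has expected norm at most

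$$
\mathcal E\Big[|w(x_1)|\Big(\sum_{\ell>n}\phi_\ell(x_1)^2\Big)^{1/2}\Big]\le\|w\|_x\Big(\sum_{\ell>n}\zeta_\ell\Big)^{1/2}.
$$

This bound does not depend on $N$ and vanishes as $n\to\infty$. Hence $\mathcal E\|q''-\sum_{\ell\le m}b_\ell\phi_\ell\|_{\mathcal H}\to0$.

Taking square roots and expectations in (8) gives $\mathcal E\|h\|_{\mathcal H}\le2\,\mathcal E\|q-f_\rho\|_{\mathcal H}+\sqrt{2\gamma}\,\|w\|_x$. Therefore

$$
\limsup_{N\to\infty}\mathcal E\|h\|_{\mathcal H}\le2\Big(\sum_{\ell>m}b_\ell^2\Big)^{1/2},
$$

and $m$ is arbitrary. $\blacksquare$

### Two complements

The following remarks complete the comparison with [1].

**Remark 4 (Bounded eigenvalues).** Condition (5) itself forces $\bar\zeta<\infty$. Adding the bounds $c_0(\phi_j)\le C_1$ and $c_0(-\phi_j)\le C_1$ and using the parallelogram law gives $\zeta_j\zeta_\ell\mathrm{Var}(\rho_j\rho_\ell)\le C_1$ for all $j,\ell$, with the variance taken under $\mu_x$. If $\zeta_j\to\infty$ along a subsequence, then $\rho_j^2\to1$ and $\rho_j\rho_1\to0$ in probability along it. This implies $\rho_1=0$ almost surely, contradicting $\|\rho_1\|_x=1$.

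**Remark 5 (Finite-sample bound).** The theorem of [1] states no rate, but its proof gives an error of order $\sqrt\gamma+1/(\gamma\sqrt N)$ in the norm $\|\cdot\|_x$. The two steps above recover this as well. Step 1 is valid with any $p\in\mathcal H$ in place of $f_\rho$ and with $y_i-p(x_i)$ in place of $e_i$. Take $w=0$ and

$$
p=\sum_\ell\frac{\zeta_\ell}{\zeta_\ell+\gamma}\,b_\ell\phi_\ell ,
$$

which is the function $\hat f$ of [1]. In Step 2 the argument $\gamma w$ of $v_{\ell i}$ becomes $f_\rho-p$, whose norm is at most $\|f_\rho\|_{\mathcal H}$, and the mean of $q$ becomes $p$. So $\mathcal E\|\hat g_N-p\|_{\mathcal H}^2\le8C_r/(N\gamma^2)$ for any positive $r\ge\|f_\rho\|_{\mathcal H}$. Also,

$$
\|f_\rho-p\|_x^2=\sum_\ell\frac{\gamma^2\zeta_\ell}{(\zeta_\ell+\gamma)^2}\,b_\ell^2\le\frac\gamma4\|f_\rho\|_{\mathcal H}^2 .
$$

Together with (3), these give

$$
\mathcal E\|\hat g_N-f_\rho\|_x\le\frac{\sqrt\gamma}2\|f_\rho\|_{\mathcal H}+\frac1\gamma\sqrt{\frac{8\bar\zeta C_r}N}.
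$$
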